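# Significance of Large Sets of Short Episodes in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability $P^{\exists}(w)$ that a window of $w$ random events contains at least one member of a given set of episodes. The exact formula of Atallah, Gwadera and Szpankowski for this probability is evaluated on a graph that can be exponentially large in the number of episodes. For every fixed bound $m$ on the length of an episode, we give a deterministic algorithm that finds $P^{\exists}(w)$ with relative error $\varepsilon$ in time polynomial in the input size, $w$ and $1/\varepsilon$. The degree of the polynomial is $O(m2^m)$. The number of episodes and the alphabet are unrestricted, and the source may be memoryless, Markov or hidden Markov. Exact evaluation is #P-hard already for $m=2$.

For stationary sources with $P^{\exists}(w)$ bounded away from 1, we also approximate the variance of the number of windows containing an episode, and hence the alarm threshold. The time is then polynomial also in the number $n$ of windows and in the mixing time. Finally, for memoryless sources, bounded episode length, $n\ge 2w$ and $P^{\exists}(w)$ bounded away from 1, we prove that this count is asymptotically normal if and only if $nP^{\exists}(w)/w\to\infty$.

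## 1 Introduction

A system that monitors a stream of events often watches for a long list of short patterns, such as attack signatures or combinations of purchases. Some pattern on the list will appear by chance from time to time. To set an alarm threshold one must know how often this happens in a reference model, and one must be able to compute this even when the list is long.

Mannila et al. [15] defined an episode as a partially ordered collection of events, and measured its frequency by sliding a window along the stream. Totally ordered episodes are called serial and unordered ones parallel. In [6] Gwadera et al. analyzed, for one serial episode, the number $\Omega^{\exists}(n,w)$ of windows containing it among $n$ consecutive windows of length $w$. They proposed the threshold

$$\tau_u(w)=P^{\exists}(w)+\frac{b\sqrt{\mathbf{Var}[\Omega^{\exists}(n,w)]}}{n},\tag{1}$$

where $b>0$ is a quantile of the normal law.

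Atallah, Gwadera and Szpankowski [1] extended this analysis to sets of episodes. Their main result (Theorem 1 in [1]) is an exact formula for $P^{\exists}(w)$ under a memoryless source. For $k$ serial episodes of lengths $m_1,\dots,m_k$, it is a sum over paths in a graph with up to $\prod_i(m_i+1)$ vertices. They obtain the variance by enumerating overlaps of windows, and they prove a central limit theorem for a fixed set and a fixed $w$. Later work treats Markov sources [7] and gives automata for general episodes [17] and for several patterns at once [13]. The automaton for a set of episodes can still be exponentially large in $k$.

If random bits and a small chance of failure are acceptable, the method of Karp, Luby and Madras [11] approximates $P^{\exists}(w)$ in polynomial time for serial episodes of any length. Deterministic methods are more limited.

Trevisan [18] gave a fully polynomial scheme for DNF formulas of fixed width over unbiased bits. It relies on every term having constant probability, which fails over a large alphabet. The algorithms for general DNF formulas in [14, 5] take superpolynomial time and assume independent variables. Recently Yin and Zhang [21] gave a deterministic fully polynomial scheme for pairwise interactions under a high-temperature condition. In our setting it applies to memoryless sources and episodes of length two, provided that each symbol forms an episode with only a small expected number of other symbols in the window.

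The present paper has three contributions.

1. Our main result, Theorem 1, is a deterministic fully polynomial approximation scheme for $P^{\exists}(w)$, for any set of episodes of bounded length and any hidden Markov source. It makes no assumption on how the episodes overlap or on how small $P^{\exists}(w)$ is. We know of no earlier scheme of this kind, even for length two and a memoryless source. Theorem 2 shows that exact computation is hard in that case.
2. Theorem 3 extends the scheme to the variance and the threshold (1), for stationary mixing sources with $P^{\exists}(w)$ bounded away from 1.
3. Theorem 4 sharpens the limit theorem of [1] for memoryless sources, letting the source, the episodes and $w$ vary with $n$. It gives a necessary and sufficient condition for bounded lengths and $P^{\exists}(w)$ bounded away from 1. For arbitrary lengths and $P^{\exists}(w)$ bounded away from 0 and 1, it gives the range $w=o(n^{1/3})$, which cannot be extended to $w=n^{1/3}$.

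From [21] we take the idea of keeping a dynamic program small by greedy compression in an $L^2$ norm. The compression itself goes back to Maurey, Jones and Barron (see [3]). In [21] the required inner products are computed exactly, whereas ours are hard counting problems themselves. The new observation is that they are instances of the *same problem with shorter episodes*, so they can be approximated recursively. Lowering a degree by squaring, at a cost of $2^m$ in the exponent, is familiar from [2, 20]. Because of this cost our algorithm is a complexity result, and we report no experiments.

Section 2.1 develops the algorithm and Section 2.2 gives the hardness result. Section 2.3 treats the threshold and Section 2.4 the limit law. Section 3 concludes.

## 2 Main Results

Let $\mathbf S=\{S_1,\dots,S_k\}$ be a set of nonempty episodes over an alphabet $\mathcal A$. The *length* of an episode is its number of events, and $m$ bounds all the lengths. An episode *occurs* in a window if its events can be assigned to distinct positions that carry the right symbols and respect its partial order. A window contains $\mathbf S$ if some member of $\mathbf S$ occurs in it.

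The event sequence is $T[t]=\ell(X_t)$, where $X$ is a Markov chain with $q$ states and $\ell$ maps states to symbols. We call this a *hidden Markov source*. It includes memoryless sources and Markov sources of any order given by their transition tables. Random emissions can be absorbed into the state.

**Notation:** We abbreviate $p=P^{\exists}(w)$, $\theta=\min(p,1-p)$, $\Omega=\Omega^{\exists}(n,w)$ and $V=\mathbf{Var}[\Omega]$. In algorithmic statements the initial and transition probabilities are rational, $L$ is the number of bits describing the source and $\mathbf S$, and $1/\varepsilon\ge2$ is an integer. Time is counted in bit operations.

### 2.1 Approximation of $P^{\exists}(w)$

The recursion needs a slightly more general problem. Let $X_1,\dots,X_N$ be a Markov chain with $q$ states, whose transition matrices $R_1,\dots,R_N$ may depend on time. It starts from a fixed dummy state $X_0$.

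A *term* is a conjunction of conditions "$X_t\in B$" at distinct times $t\ge1$. Its *width* is the number of conditions, and the empty term always holds. For a family $\mathcal F$ of $K$ terms of width at most $m$, let $F(x_1\dots x_N)$ be the indicator that no term holds, and put

$$Z=\mathbf E[F(X_1\dots X_N)].$$

We first approximate $Z$ with additive error.

We will use the fact that the chain conditioned on a term of positive probability is again a Markov chain. Write the term as "$X_t\in B_t$ for all $t$", with $B_t$ the whole state space at unconstrained times. Set $\beta_N=1$ and $\beta_{t-1}(x)=\sum_{y\in B_t}R_t(x,y)\beta_t(y)$. The conditioned chain has transitions

$$R'_t(x,y)=R_t(x,y)\,\mathbf 1[y\in B_t]\,\frac{\beta_t(y)}{\beta_{t-1}(x)},\tag{2}$$

as one sees by multiplying along a path. Rows with $\beta_{t-1}(x)=0$ are never used. The probability of the term is $\beta_0(X_0)$. All these numbers are computable exactly in polynomial time.

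**Cutting the window.** Suppose that $\mathcal F$ has no empty term. Cut a path into a prefix $u=x_1\dots x_t$ and a suffix $v=x_{t+1}\dots x_N$. Let $a_t(u)$ be the indicator that no term lying entirely in the prefix holds.

For a fixed suffix $v$, define the *residual family* $\mathcal F_v$ as follows.

- Keep the terms that have at least one condition after time $t$ and whose conditions after time $t$ are all satisfied by $v$.
- Delete those conditions from the terms that were kept.

Let $h_v(u)$ be the indicator that no term of $\mathcal F_v$ holds on $u$. Then

$$F(uv)=a_t(u)\,h_v(u).\tag{3}$$

The factor $a_t$ is as complicated as the original problem, but it lies in $[0,1]$ and does not depend on $v$. The factor $h_v$ involves only terms of width at most $m-1$. So does a product $h_vh_{v'}$, which is the indicator that no term of $\mathcal F_v\cup\mathcal F_{v'}$ holds.

**Example:** Take the serial episodes $\mathbf S=\{abc,dcb\}$, with one term for each way of placing an episode in the window.

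- For $v=bc$, we have $h_v(u)=1$ exactly when $u$ contains neither $a$ nor $dc$.
- For $v'=cb$, we have $h_{v'}(u)=1$ exactly when $u$ contains neither $ab$ nor $d$.
- The product $h_vh_{v'}$ says that $u$ avoids the set $\{a,d\}$.

We will replace a distribution on suffixes by a short list with nearly the same average of the functions $h_v$. The next lemma is a form of greedy compression (cf. Proposition 4 in [21]) that needs only approximate inner products.

**Lemma 1** *Let $h_1,\dots,h_s$ be functions with values in $[0,1]$ on a probability space, let $\lambda$ be a rational probability vector, and let $\bar h=\sum_i\lambda_ih_i$. Given an integer $M\ge 1$ and rationals $\Gamma_{ij}$ with $|\Gamma_{ij}-\mathbf E[h_ih_j]|\le 1/M$, one can find indices $i_1,\dots,i_M$ such that*

$$\Big\|\frac1M\sum_{l=1}^M h_{i_l}-\bar h\Big\|_2\le\sqrt{5/M}.$$

*The time is polynomial in $M$ and the bit length of $\lambda$ and $\Gamma$.*

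*Proof.* Put $C_{ij}=\mathbf E[(h_i-\bar h)(h_j-\bar h)]$ and

$$\widehat C_{ij}=\Gamma_{ij}-\sum_{j'}\lambda_{j'}\Gamma_{ij'}-\sum_{i'}\lambda_{i'}\Gamma_{i'j}+\sum_{i',j'}\lambda_{i'}\lambda_{j'}\Gamma_{i'j'}.$$

Then $C_{ii}\le1$ and $|\widehat C_{ij}-C_{ij}|\le4/M$. Moreover $\sum_j\lambda_j\widehat C_{ij}=0$ for every $i$.

For $l=1,\dots,M$, choose $i_l$ to be an index $j$ minimizing $\sum_{r<l}\widehat C_{i_rj}$. The $\lambda$-average of this sum over $j$ is zero, so its minimum is at most zero. Therefore

$$\Big\|\sum_l(h_{i_l}-\bar h)\Big\|_2^2=\sum_lC_{i_li_l}+2\sum_{r<l}C_{i_ri_l}\le M+2\binom M2\frac4M\le5M.\qquad\square$$

**The procedure.** The input of **avoid** is a chain, a family $\mathcal F$ and a positive integer $D$. Its output will be within $1/D$ of $Z$.

If $\mathcal F$ is empty, it returns 1. If $\mathcal F$ has an empty term, it returns 0. These two rules cover the cases $m=0$ and $N=0$.

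Otherwise put $M=5N^2D^2$. For $t=N,N-1,\dots,0$ and each $x$ with $P(X_t=x)>0$, the procedure builds a list of $M$ suffixes of length $N-t$, with repetitions allowed. Let $\nu_{t,x}$ be the uniform distribution on this list. For $t=N$ every entry is the empty suffix. For $t<N$ the list is built in three steps.

- **Extend.** Let $\lambda_{t,x}$ be the law of the suffix $yv$, where $y$ is drawn from $R_{t+1}(x,\cdot)$ and then $v$ from $\nu_{t+1,y}$. Write down its support, which has at most $qM$ elements, and its probabilities.
- **Recurse.** Let $\mu_{t,x}$ be the law of $X_1\dots X_t$ given $X_t=x$, a Markov chain by (2). For each pair $v,v'$ in the support of $\lambda_{t,x}$, compute
$$\Gamma_{vv'}=\textbf{avoid}(\mu_{t,x},\ \mathcal F_v\cup\mathcal F_{v'},\ M).$$
- **Compress.** Apply Lemma 1 to the functions $h_v$ under $\mu_{t,x}$, with weights $\lambda_{t,x}$. The selected suffixes form the new list.

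The procedure returns the average of $F$ over the list for $t=0$, which consists of $M$ complete paths.

**Lemma 2** *For terms of width at most $m$, the output of **avoid** is within $1/D$ of $Z$. If the chain and the family are described by $\Lambda$ bits, the time is $(\Lambda D)^{O(2^m)}$.*

*Proof.* We prove correctness by induction on $m$. The case $m=0$ is exact. For $m\ge1$ every recursive call has width at most $m-1$, so $\Gamma_{vv'}$ is within $1/M$ of the expectation of $h_vh_{v'}$ under $\mu_{t,x}$. Thus Lemma 1 applies.

Consider a path that follows the true chain up to time $t$ and is then completed from the stored list, and put

$$Z_t=\mathbf E\Big[\sum_v\nu_{t,X_t}(v)\,F(X_1\dots X_t\,v)\Big].$$

Then $Z_N=Z$, and $Z_0$ is the output. By the Markov property, $Z_{t+1}$ equals the same expression with $\lambda_{t,X_t}$ in place of $\nu_{t,X_t}$. Hence (3) gives

$$Z_t-Z_{t+1}=\sum_xP(X_t=x)\ \mathbf E_{u\sim\mu_{t,x}}\Big[a_t(u)\sum_v\big(\nu_{t,x}(v)-\lambda_{t,x}(v)\big)h_v(u)\Big].$$

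Since $0\le a_t\le1$, the Cauchy–Schwarz inequality and Lemma 1 bound each expectation in absolute value by $\sqrt{5/M}=1/(ND)$. Summing over $t$ gives $|Z_0-Z|\le1/D$.

We turn to the time. The recursion has depth at most $m$. A call at depth $j$ has at most $2^jK$ terms. Its accuracy parameter is at most $D_j$, where $D_0=D$ and $D_{j+1}=5N^2D_j^2$, so that $D_j\le(5N^2D)^{2^j}$. It makes at most $Nq(qD_{j+1})^2$ calls. The total number of calls is therefore at most

$$(m+1)(Nq^3)^m(5N^2D)^{2^{m+2}}.$$

By the Markov property, the chain in every recursive call is an initial segment of the *original* chain conditioned on its last state. Its transition probabilities thus have $\Lambda^{O(1)}$ bits at every depth. Every returned value is a fraction with denominator at most $D_m$. So the work inside one call is polynomial in $\Lambda$, $2^m$ and $D_m$. As $N,q,K\le\Lambda$, the bound follows. $\square$

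**Relative error.** Significant episodes are typically rare, so an additive error is not enough. We use the decomposition of a union underlying [11]. Let $E_1,\dots,E_K$ be the events that the individual terms hold, discarding those of probability zero. If none remain, the answer is 0. Otherwise

$$P\Big(\bigcup_jE_j\Big)=\sum_{j=1}^KP(E_j)\,P(\text{none of }E_1,\dots,E_{j-1}\mid E_j).$$

Compute each $P(E_j)$ exactly. Estimate each conditional probability by running **avoid** on the chain (2) with $D=K/\varepsilon$. The total error is at most

$$\frac{\varepsilon}{K}\sum_jP(E_j)\le\varepsilon\max_jP(E_j)\le\varepsilon P\Big(\bigcup_jE_j\Big).$$

To return to episodes, take $N=w$. An assignment of positions to the events of an episode gives a term with conditions of the form $X_t\in\ell^{-1}(a)$. Each episode has at most $w^m$ admissible assignments, and the window contains $\mathbf S$ exactly when one of the resulting terms holds. This instance has $\Lambda=(Lw^m)^{O(1)}$ bits. We have proved our main theorem.

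**Theorem 1** *Consider a hidden Markov source and a set $\mathbf S$ of serial, parallel or partially ordered episodes, each of length at most $m$. A deterministic algorithm computes a number $\hat p$ with*

$$(1-\varepsilon)P^{\exists}(w)\le\hat p\le(1+\varepsilon)P^{\exists}(w)$$

*in time $(Lw/\varepsilon)^{O(m2^m)}$. For fixed $m$ this is polynomial in the number of episodes, the sizes of the alphabet and the source, $w$ and $1/\varepsilon$.*

*More generally, given a time-dependent Markov chain and terms of width at most $m$, described by $\Lambda$ bits, the probability that some term holds can be computed deterministically with relative error $\varepsilon$ in time $(\Lambda/\varepsilon)^{O(2^m)}$.*

The second statement covers episodes with bounds on the gaps between their events, since one simply omits the forbidden assignments. It also covers DNF formulas of fixed width over independent variables with arbitrary rational biases or finite domains.

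### 2.2 Hardness of exact computation

A simple reduction explains why Theorem 1 gives an approximation. Let $G$ be a graph with vertex set $\mathcal A$ and edge set $E$. Take the uniform memoryless source and the serial episodes

$$\mathbf S=\{ab:\ a=b\ \text{ or }\ \{a,b\}\in E\},$$

so that $k=|\mathcal A|+2|E|$. A window avoids $\mathbf S$ exactly when its symbols are distinct and form an independent set. If $i_w(G)$ is the number of independent sets of size $w$, then

$$1-P^{\exists}(w)=\frac{w!\ i_w(G)}{|\mathcal A|^w}.$$

Counting independent sets is #P-hard [19]. Deciding whether $i_w(G)>0$ is NP-hard, and under the exponential time hypothesis it cannot be done in time $2^{o(|\mathcal A|+|E|)}$ [9]. Also, for $w\ge2$ and $n=1$, the variance $V=p(1-p)$ is positive exactly when $i_w(G)>0$. This gives the following.

**Theorem 2** *For serial episodes of length two and a uniform memoryless source over an alphabet that is part of the input, computing $P^{\exists}(w)$ exactly is #P-hard. Under the exponential time hypothesis it cannot be done in time $2^{o(k)}(Lw)^{O(1)}$. Approximating $1-P^{\exists}(w)$ or $V$ within any multiplicative factor is NP-hard.*

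For length two, the graph of [1] has at most $3^k$ vertices. Under the same hypothesis it is therefore optimal for exact computation, up to the base of the exponential.

### 2.3 Computation of the variance and the threshold

From now on the source is stationary and is indexed by all integers. Let $I_i$ indicate that the window ending at position $i$ contains $\mathbf S$, so that $\Omega=\sum_{i=1}^nI_i$.

Let $t_0$ be a bound on the mixing time: from any state, the law of the chain after $t_0$ steps is within total variation distance $1/4$ of its stationary law. For a memoryless source we may take $t_0=1$. In view of Theorem 2, we also assume that $p\le1-\gamma$ for a given $\gamma$, the reciprocal of an integer. Then $\theta\ge\gamma p$.

The variance is a sum of covariances that can have either sign. To approximate it with relative error, we must limit their cancellation.

**Lemma 3** *For all $n\ge1$ we have $V\ge\theta/(16(w+t_0))$.*

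*Proof.* Let $\Omega'=\sum_{i=2}^{n+1}I_i$. The difference $\Omega-\Omega'=I_1-I_{n+1}$ has mean zero, so

$$P(I_1\ne I_{n+1})=\mathbf{Var}[\Omega-\Omega']\le4V.$$

For $j=w+t_0$, stationarity and the union bound give $P(I_1\ne I_{jn+1})\le4jV$.

On the other hand, $I_1$ takes its less likely value with probability $\theta$. The window ending at $jn+1$ starts at least $t_0$ steps after time 1. Given the chain up to time 1, $I_{jn+1}$ thus takes the other value with probability at least $1/2-1/4$. Hence $4jV\ge\theta/4$. $\square$

Put $U_d=P(I_1=1\text{ or }I_{1+d}=1)$, so that $U_0=p$ and $U_d\le2p$. Then

$$V=\sum_{i,j=1}^n\big(2p-U_{|i-j|}-p^2\big).\tag{4}$$

Each $U_d$ is the probability of a union of at most $2kw^m$ terms of width at most $m$, on $w+d$ positions. Use Theorem 1 to approximate $U_0,\dots,U_{n-1}$ with relative error

$$\eta=\frac{\varepsilon\gamma}{112\,n^2(w+t_0)}.$$

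Let $\hat p$ be the estimate of $U_0$, and let $\widehat V$ be the value obtained by substituting the estimates in (4).

Each summand of (4) changes by at most $2\eta p+2\eta p+3\eta p^2\le7\eta p$. Put $V_0=\gamma p/(16(w+t_0))$. By Lemma 3 we have $V_0\le\min(V,1)\le\sqrt V$. Therefore

$$|\widehat V-V|\le7\eta pn^2=\varepsilon V_0\le\varepsilon V,\qquad n|\hat p-p|\le\varepsilon V_0\le\varepsilon\sqrt V.$$

These estimates yield the next theorem.

**Theorem 3** *Consider a stationary hidden Markov source with mixing time at most $t_0$, and episodes of length at most $m$ with $P^{\exists}(w)\le1-\gamma$. Given $t_0$ and $\gamma$, a deterministic algorithm computes $\hat p$ and $\widehat V$, each with relative error at most $\varepsilon$, in time*

$$\big(Lnwt_0/(\gamma\varepsilon)\big)^{O(m2^m)}.$$

*Substituting them in (1) gives a threshold $\hat\tau$ with $|\hat\tau-\tau_u(w)|\le\varepsilon(1+b)\sqrt V/n$.*

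Thus the error in the threshold is an arbitrarily small fraction of the standard deviation of the observed frequency.

### 2.4 Range of the normal law

The threshold (1) presumes that $\Omega$ is close to normal. We now examine this when the source, the set $\mathbf S$ and $w$ vary with $n$. In this section the source is memoryless, $n\ge2w$ and $0<p<1$.

We use Gordin's martingale decomposition (see [8]). Let $\mathcal H_t$ be the $\sigma$-field of the symbols up to time $t$, and define

$$g_t=\sum_{i=t+1}^{t+w-1}\big(\mathbf E[I_i\mid\mathcal H_t]-p\big),\qquad \Delta_t=I_t-p+g_t-g_{t-1}.$$

Both are fixed functions of the window ending at $t$, and $|g_t-g_s|\le w-1$. We also have

$$\Delta_t=\sum_{i=t}^{t+w-1}\big(\mathbf E[I_i\mid\mathcal H_t]-\mathbf E[I_i\mid\mathcal H_{t-1}]\big).$$

So the $\Delta_t$ are stationary martingale differences with $|\Delta_t|\le w$. Their sums telescope:

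$$\sum_{t=s+1}^{s+r}\Delta_t=\sum_{t=s+1}^{s+r}I_t-rp+g_{s+r}-g_s.\tag{5}$$

Let $\sigma^2=\mathbf E[\Delta_t^2]$. For $1\le t\le n-w+1$, the variable $\Delta_t$ is the increment at time $t$ of the martingale $\mathbf E[\Omega\mid\mathcal H_t]$. Hence $V\ge n\sigma^2/2$. The fact that counts are integers now gives a lower bound that is linear in $n$.

**Lemma 4** *For episodes of any lengths, $V\ge n/\big(4\pi^2(w+1/\theta)\big)$.*

*Proof.* The points $r\theta$ advance in steps of $\theta\le1/2$, so they cannot jump over $[1/4,3/4]$ modulo 1. From any start they reach this interval within $\lceil1/(2\theta)\rceil\le1/\theta$ steps. Thus some integer $r\in[w,w+1/\theta]$ has $\cos(2\pi rp)=\cos(2\pi r\theta)\le0$.

Put $Y=\Delta_1+\dots+\Delta_r$. Since $r\ge w$, the variables $g_r$ and $g_0$ are independent and identically distributed. The sum of indicators in (5) is an integer, so

$$\mathbf E[\cos2\pi Y]=\cos(2\pi rp)\,\big|\mathbf E[e^{2\pi\mathrm ig_0}]\big|^2\le0.$$

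It follows that $1\le\mathbf E[1-\cos2\pi Y]\le2\pi^2\mathbf E[Y^2]=2\pi^2r\sigma^2$. Combine this with $V\ge n\sigma^2/2$. $\square$

The next criterion is a special case of a theorem of Janson [10]. We include a short proof.

**Lemma 5** *If $V/w^2\to\infty$, then $(\Omega-np)/\sqrt V$ converges in law to $N(0,1)$.*

*Proof.* By (5), $\Omega-np$ is within $w$ of $\sum_{t=1}^n\Delta_t$. Hence $V\sim n\sigma^2$, and it suffices to treat this sum. Orthogonality of martingale differences and (5) give

$$\mathbf E\Big[\sum_{s=t+1}^{t+w-1}\Delta_s^2\,\Big|\,\mathcal H_t\Big]=\mathbf E\Big[\Big(\sum_{s=t+1}^{t+w-1}\Delta_s\Big)^2\,\Big|\,\mathcal H_t\Big]\le4w^2.$$

Since $\Delta_s$ and $\Delta_t$ are independent when $|s-t|\ge w$,

$$\mathbf{Var}\Big[\sum_{t=1}^n\Delta_t^2\Big]\le2\sum_{t=1}^n\mathbf E\Big[\Delta_t^2\sum_{s=t}^{t+w-1}\Delta_s^2\Big]\le10\,n\sigma^2w^2=o\big((n\sigma^2)^2\big).$$

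So the martingale differences $\Delta_t/(\sigma\sqrt n)$ are bounded by constants tending to zero, and the sum of their squares tends to 1 in probability. Under these two conditions their sum tends to $N(0,1)$ (Theorem 3.2 in [8]). $\square$

For short episodes the variance is much larger than Lemma 4 guarantees.

**Lemma 6** *If the episodes have length at most $m$ and $p\le1-\gamma$, then $c\,nwp\le V\le2nwp$, where $c>0$ depends only on $m$ and $\gamma$.*

*Proof.* Let $c_d=\mathbf{Cov}[I_0,I_d]$. Then $V=\sum_{|d|<w}(n-|d|)c_d$, and $c_d\le p$ gives the upper bound. If $w$ is bounded in terms of $m$ and $\gamma$, the lower bound follows from Lemma 4 and $\theta\ge\gamma p$. So assume that $w$ is large, and in particular that $w\ge2m$.

Deleting $e$ uniformly chosen positions from a memoryless word leaves a memoryless word. Bounding the chance that one fixed occurrence survives the deletion gives

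$$P^{\exists}(w-e)\ge p\,(1-me/w),\qquad P^{\exists}(w+e)\le p\prod_{i=0}^{m-1}\frac{w+e-i}{w-i}\le p\,(1+2e/w)^m.\tag{6}$$

Here $P^{\exists}$ is zero at nonpositive lengths. Two windows at distance $|d|$ share $w-|d|$ symbols. Therefore

$$c_d\ge P^{\exists}(w-|d|)-p^2\ge\gamma p/2\qquad\text{for }|d|\le\gamma w/(2m).\tag{7}$$

Next we show that no covariance is very negative. Fix $0\le d<w$. Let $\Pi_1,\Pi_2,\Pi_3$ be Poisson variables with means $d$, $w-d$ and $d$, independent of each other and of $T$. Replace the windows $[1-d,w-d]$ and $[1,w]$ by $[1-\Pi_1,\Pi_2]$ and $[1,\Pi_2+\Pi_3]$.

The new pair of words has the same law as the words read on $[0,w]$ and $[d,w+d]$ from a unit-rate Poisson process marked with independent symbols. Adding a point cannot destroy an occurrence. By the Harris–FKG inequality, bounded increasing functions of a Poisson process have nonnegative covariance (Theorem 20.4 in [12]). So the two new indicators have nonnegative covariance.

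Let $e=\sum_i|\Pi_i-\mathbf E[\Pi_i]|$. An old window and its replacement both lie in an interval of length at most $w+e$, and they share an interval of length at least $w-e$. Given the $\Pi_i$, their indicators thus differ with probability at most $P^{\exists}(w+e)-P^{\exists}(w-e)$. We have $\mathbf E[e^j]=O_j(w^{j/2})$, so by (6) they differ with unconditional probability $O_m(p/\sqrt w)$. Hence $c_d\ge-C_mp/\sqrt w$ for all $d$, with $C_m$ depending only on $m$.

At least $\gamma w/(2m)$ lags satisfy (7), and each has weight $n-|d|\ge n/2$. Therefore

$$V\ge nwp\Big(\frac{\gamma^2}{8m}-\frac{2C_m}{\sqrt w}\Big),$$

which proves the claim for large $w$. $\square$

These lemmas lead to the limit theorem.

**Theorem 4** *Let the memoryless source, the set $\mathbf S$ and $w$ depend on $n$, with $n\ge2w$ and $0<p<1$. Put $\Omega^*=(\Omega-np)/\sqrt V$.*

*(a) Suppose the episode lengths are bounded and $p$ is bounded away from 1. Then $\Omega^*$ converges in law to $N(0,1)$ if and only if $np/w\to\infty$.*

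*(b) For episodes of any lengths, $\Omega^*$ converges in law to $N(0,1)$ whenever $w^3+w^2/\theta=o(n)$.*

*(c) There are examples with $n=w^3$, $p\to1/2$ and serial episodes of length $w$ in which $\Omega^*$ has no normal limit.*

*Proof.* Part (b) follows from Lemmas 4 and 5, and sufficiency in (a) from Lemmas 5 and 6. If $np/w$ is bounded along a subsequence, then Lemma 6 gives $\Omega^*\ge-np/\sqrt V\ge-\sqrt{np/(cw)}$. So $\Omega^*$ is bounded below along this subsequence, which proves necessity.

For (c), let $w$ be even and $n=w^3$. Give each position an independent uniform value $\xi_t\in[0,1]$, and mark it independently with probability $1/n$. Let $J_i\in\{0,1\}$ be the parity of the place, within window $i$, of its smallest value. Set $I_i=1$ if $J_i=1$ or the window has a mark. Then $\mathbf E[J_i]=1/2$ and $p\to1/2$.

To obtain a finite alphabet, let the symbol consist of the mark and $\lfloor w^{20}\xi_t\rfloor$, breaking ties to the left. Let $\mathbf S$ be the set of all words of length $w$ that satisfy the rule. A tie occurs somewhere in the text with probability $O(n^2w^{-20})$. Rounding therefore changes $\Omega$ by $o(1)$ in $L^2$, and we may work with the continuous values.

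The variable $Y_j=J_{2j-1}+J_{2j}-1$ has mean zero. It vanishes unless the minimum of the $w+1$ values spanned by its two windows lies at an end of the span. Call this event $E_j$, so that $P(E_j)\le2/w$.

Consider two spans shifted by $d$. For $d>w$ they are independent. For $0<d<w$ their four ends are distinct. Two prescribed distinct positions are the respective minima of the spans with probability at most $2/w^2$. Indeed, one of them must be the minimum of the union and lie outside the other span, whose relative order then remains uniform. So in this case $P(E_j\cap E_{j'})\le8/w^2$. Using the bound $2/w$ for $d=0$ and $d=w$, we get

$$\sum_{j'}\big|\mathbf{Cov}[Y_j,Y_{j'}]\big|\le 3\cdot\frac2w+w\cdot\frac8{w^2}=\frac{14}w.$$

Consequently a sum of $J_i-1/2$ over $r$ consecutive windows has $L^2$ norm at most $\sqrt{7r/w}+1/2$.

Let $\kappa$ be the number of marks in the text and $W$ the set of windows containing a mark. Then

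$$\Omega-\frac n2=\sum_{i=1}^n\Big(J_i-\frac12\Big)+\frac{|W|}2-\sum_{i\in W}\Big(J_i-\frac12\Big).$$

The first sum has norm $O(w)$ and is independent of $W$. The last sum has norm $O(1)$, because $W$ is a disjoint union of at most $\kappa$ intervals of length at most $w$, and $\kappa$ has bounded moments. Finally $|W|\le\kappa w$, with equality with probability $1-O(w/n)$. So $|W|/w$ converges to a Poisson variable of mean 1, together with its first two moments.

It follows that $V=\Theta(w^2)$, and that every subsequential limit of $\Omega^*$ has an independent summand that is a nonzero multiple of a Poisson variable. By Cramér's theorem (Section XV.8 in [4]), a sum of two independent variables is normal only if each is normal or constant. So no such limit is normal. $\square$

## 3 Conclusions

For episodes of bounded length, the exponential dependence on the number of episodes in the formula of [1] can be removed deterministically, at the price of an arbitrarily small relative error. This holds for every hidden Markov source. For stationary mixing sources with $P^{\exists}(w)$ bounded away from 1, it extends to the variance and the threshold. For memoryless sources under the same restrictions on lengths and on $P^{\exists}(w)$, and with $n\ge 2w$, we determined exactly when the normal law behind the threshold is valid.

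We have not obtained a deterministic polynomial scheme for episodes of unbounded length. A Markov source can emit $(1,x_1),(2,x_2),\dots$ with independent unbiased bits $x_t$, and every term of a DNF formula is then a serial episode. Removing the bound on $m$ would therefore give a deterministic fully polynomial scheme for counting the solutions of arbitrary DNF formulas. A more modest question is whether the exponent $O(m2^m)$ can be made polynomial in $m$.
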